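# On the gap between expected and strong distortion for sources with finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-rate block codes for an i.i.d. real source under squared error. In his work on Bernoulli-Gaussian sequences, Chang showed that a finite variance makes the rate distortion functions in the expected sense and in the strong (excess distortion) sense equal. We determine how far this equivalence can be made quantitative. Let $q(N)$ be the error of the best *scalar* quantizer with $N$ nonzero levels. For a fixed rate $R>0$ and a fixed excess probability, the two optimal distortions at block length $n$ differ by $q(e^{nR}/n)+O(n^{-1/2})$, uniformly over sources with second moment at most one. For each finite-variance source with $D(R)>0$, we find the optimal expected distortion up to $O(1/n)$. The redundancy of such a source is asymptotic to the classical value $|D'(R)|\frac{\log n}{2n}$ if and only if $q(N)=o(\log\log N/\log N)$. A finite moment of order $x^2\log\log|x|/\log\log\log|x|$ suffices for this, and the order is sharp. On the other hand, at any given rate, an arbitrarily small perturbation of a sparse Bernoulli-Gaussian source can add any prescribed convex null sequence to the redundancy.

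## I. Two senses of distortion and some elementary bounds

**Notations:** Logarithms are natural. The sequence $X^n=(X_1,\dots,X_n)$ consists of independent copies of a real random variable $X$ with law $P$. The source is *normalized* if $EX^2\le1$; every source with finite variance can be scaled to be so. We write $e_i$ for the $i$th unit vector, $E[Z;G]=E[Z1_G]$, and
$$\rho(x,\mathcal C)=\min_{c\in\mathcal C}\|x-c\|^2,\qquad \rho(x,\emptyset)=\infty .$$
Constants may change from line to line. The constant $K_0$ is absolute, $K_R$ depends only on $R$, and $K$ may also depend on the source.

A sparse signal keeps its energy in a few entries. The basic model is the Bernoulli-Gaussian variable $\Xi(p,\sigma^2)$, the product of independent Bernoulli-$p$ and $N(0,\sigma^2)$ variables. Chang [1] bounded its rate distortion function; see also [2], [3]. His argument needs codes that are good both in expectation and with high probability. He therefore showed that, for sources with finite variance, the two requirements give the same rate distortion function [1, Appendices A and B]. To pass from high probability to expectation, he reproduces every badly coded block by the zero word.

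Sparse signals put this step under strain. If $X\sim\Xi(p,1/p)$ and $np$ is small, the codebook $\{0\}$ makes no error with high probability, yet its expected distortion is $1$. The hypothesis of finite variance cannot be dropped, because without it every finite codebook has infinite expected distortion. What can still be improved is the conclusion, which gives no speed. In this paper we find the speed. It is governed by blocks that contain a single enormous entry.

### A. The two senses at block length $n$

**Definition 1.** Let $R>0$ and $0<\varepsilon<1$, and let $\mathcal C$ range over subsets of $\mathbb R^n$ with $1\le|\mathcal C|\le e^{nR}$. The optimal distortions in the expected sense and in the strong sense are
$$D_n(R)=\inf_{\mathcal C}\frac1nE\rho(X^n,\mathcal C),\qquad D_n(R,\varepsilon)=\inf\{d:\Pr(\rho(X^n,\mathcal C)>nd)\le\varepsilon\text{ for some }\mathcal C\}.$$
The distortion rate function is $D(R)=\inf\{E(X-Y)^2:I(X;Y)\le R\}$. The difference $D_n(R)-D(R)$ is the *redundancy*.

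### B. Review of the known rates of convergence

Shannon's converse gives $D_n(R)\ge D(R)$. For finite alphabets, under regularity conditions, Pilc [4] and Zhang, Yang and Wei [5] proved
$$D_n(R)-D(R)\sim|D'(R)|\frac{\log n}{2n}.\tag{1}$$
The upper bound in (1) was obtained for Gaussian sources by Wyner [6], and for abstract alphabets under additional conditions by Yang and Zhang [7]. Linder, Lugosi and Zeger [8] proved the bound $O(\sqrt{\log n/n})$ for bounded real sources.

In the strong sense, the $n^{-1/2}$ term was found by Ingber and Kochman [9] and by Kostina and Verdú [10]. The general theorem of [10] assumes a ninth moment of the distortion. For finite alphabets there are uniform bounds for variable-rate codes [11] and recent finer expansions [12], [13].

Under a finite variance alone, we know of no earlier result beyond convergence to $D(R)$. None of the expansions above contains the term that we find, and this term can dominate (1).

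### C. Scalar quantization error and tilted information

**Definition 2.** For real $N\ge0$, let
$$q(N)=\inf\{E\rho(X,A\cup\{0\}):A\subset\mathbb R,\ |A|\le N\}.$$

The next two propositions collect elementary facts about a normalized source. They are proved in Appendix A.

**Proposition 1.** If $0\le N\le N'$ and $N'>0$, then
$$q(N')\le q(N)\le q(N')+\frac{N'-N+1}{N'}.\tag{2}$$
For all $N$ above an absolute constant,
$$q(N)\le\frac2{(\log N)^2}+E\Big[X^2;\ \log|X|>\frac N{3\log N}\Big].\tag{3}$$
In particular $q(N)\to0$.

The function $D$ is convex, continuous and nonincreasing on $[0,\infty)$, with $D(0)\le1$ and $D(\infty)=0$. For $\beta>0$, call $(r,\beta)$ a *tangent pair* if $r$ minimizes $r'+\beta D(r')$ over $r'\ge0$. Comparison with $r'=0$ shows that $r\le\beta$. If $R>0$ and $D(R)>0$, then every subgradient $-\lambda$ of $D$ at $R$ is negative, and $(R,1/\lambda)$ is a tangent pair. Put $\ell(\beta)=\log(e+\beta)$.

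**Proposition 2.** Let $(r,\beta)$ be a tangent pair. There is a pair $(X,Y)$ with $I(X;Y)=r$ and $E(X-Y)^2=D(r)$. For any such pair, let $Q$ be the law of $Y$ and put
$$j(x)=-\log\int e^{-\beta(x-y)^2}Q(dy)\ \ge0 .$$
Then the conditional law of $Y$ is $W(dy|x)=e^{j(x)-\beta(x-y)^2}Q(dy)$, and
$$Ej(X)=r+\beta D(r),\qquad Ee^{j(X)-\beta(X-y)^2}\le1\quad(y\in\mathbb R),\tag{4}$$
$$\Pr(j(X)>t)\le4(1+\sqrt\beta)e^{-2t/3}\quad(t\ge0),\tag{5}$$
$$\|j(X)\|_2+\|\beta(X-Y)^2\|_2\le K_0\,\ell(\beta).\tag{6}$$

Up to an additive constant, $j$ is the tilted information of [10], and (4) is due to Csiszár [14]. By (5), $j(X)$ has moments of all orders even when $X$ has only two.

## II. An improved lower bound on $D_n(R)$ and its tightness

Throughout the paper,
$$N_n=e^{nR}/n,\qquad G=\{\max_i|X_i|\le n^2\}.$$
We call $G$ the *bulk*. For a normalized source, $\Pr(G^c)\le n^{-3}$.

**Theorem 1 (uniform bounds).** Let $R>0$ and $0<\varepsilon<1$. There are constants $K_R$ and $K_{R,\varepsilon}$ such that, for every normalized source and every $n\ge1$,
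$$D(R)+q(N_n)-\frac{K_R}n\ \le\ D_n(R)\ \le\ D(R)+q(N_n)+\frac{K_R}{\sqrt n},\tag{7}$$
$$|D_n(R,\varepsilon)-D(R)|\le\frac{K_{R,\varepsilon}}{\sqrt n}.\tag{8}$$
Hence, uniformly over normalized sources,
$$D_n(R)-D_n(R,\varepsilon)=q(N_n)+O(n^{-1/2}).\tag{9}$$

**Theorem 2 (the redundancy of a given source).** Fix a normalized source and $R>0$ with $D(R)>0$. Then $\lambda=-D'(R)$ exists and is positive, and
$$D_n(R)=D(R)+\lambda\frac{\log n}{2n}+\Delta_n+O(1/n),\tag{10}$$
where the implied constant depends on the source and on $R$, and
$$\Delta_n=\inf_{1/n\le\theta\le1}\Big\{q\big((1-\theta)N_n\big)+\frac\lambda n\log\frac1\theta\Big\}.$$

Here $\theta$ is the fraction of the codebook spent on the bulk. For $n\ge2$, monotonicity of $q$ and the choice $\theta=1/2$ give
$$q(N_n)\le\Delta_n\le q(N_n/2)+\frac{\lambda\log2}n.\tag{11}$$
For $\varepsilon\ne1/2$, the order of the error in (9) is attained by the Gaussian source [6], [9], [10].

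Both theorems follow from Lemmas 2–6 below.

*Proof of Theorem 1.* The numbers $D_n(R)$, $D(R)$ and $q(N_n)$ lie in $[0,1]$, and $0\le D_n(R,\varepsilon)\le1/\varepsilon$. So we may assume that $n$ is large in terms of $R$, and for (8) also in terms of $\varepsilon$.

By Lemma 2(a), every codebook $\mathcal C$ of rate $R$ satisfies
$$E\rho(X^n,\mathcal C)\ge E[\rho(X^n,\mathcal C_0);G]+nq(N_n)-6$$
for some $\mathcal C_0$ with $|\mathcal C_0|\le2e^{nR}$. The first term on the right is at least $nD(R)-K_R$. This is trivial if $D(R)=0$, and otherwise follows from Lemma 3(a) and $\lambda\le1/R$. The lower bound in (7) follows. For the upper bound, insert the codebook of Lemma 5 into Lemma 2(b) with $\theta=1/n$, and use (2).

By Markov's inequality, the codebook of Lemma 5 has
$$\Pr(\rho(X^n,\mathcal C_0)>nD(R)+t\sqrt n)\le K_R/t+n^{-3}.$$
Taking $t=2K_R/\varepsilon$ gives the upper half of (8). The lower half is trivial if $D(R)=0$. Otherwise it is Lemma 3(b), with $t$ chosen so that $e^{-t}+t^{-2}<1-\varepsilon$. ∎

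*Proof of Theorem 2.* Differentiability is part of Lemma 6. Lemmas 2(a), 3(a) and 4 show that every codebook of rate $R$ satisfies
$$E\rho(X^n,\mathcal C)\ge nD(R)+\lambda\log\frac{\sqrt n}\theta+nq((1-\theta)N_n)-K$$
for some $\theta\in[1/n,1]$. Lemmas 2(b) and 6 show that, for every such $\theta$, the same expression with $+K$ in place of $-K$ bounds $nD_n(R)$ from above. ∎

The lemmas occupy four sections. Section III reduces the coding of a single spike to scalar quantization. Section IV splits a codebook between the bulk and the spikes. Sections V and VI bound the bulk distortion from below and from above. The source is normalized in all four sections.

## III. First step: lower bounding the distortion of a spike by a scalar quantization error

Consider the vector $Xe_i$, with $i$ uniform on $\{1,\dots,n\}$. One way to code it with $M$ words is to put $M/n$ words on each axis. A word off the axes can serve several positions at once, so it is not obvious that this is best. The next lemma shows that such sharing gains nothing.

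**Lemma 1.** Let $\mathcal C\subset\mathbb R^n$ have $M$ words, and let $B\subset\mathbb R$ be a finite set containing $0$. Then
$$\frac1n\sum_{i=1}^nE\min\{\rho(Xe_i,\mathcal C),\rho(X,B)\}\ \ge\ q(M/n+|B|).$$

*Proof.* We may assume $M\ge1$. If $c\in\mathbb R^n$ and $c_i\ne0$, expanding both sides shows that
$$\|xe_i-c\|^2=\frac{c_i^2}{\|c\|^2}\Big(x-\frac{\|c\|^2}{c_i}\Big)^2+\Big(1-\frac{c_i^2}{\|c\|^2}\Big)x^2.\tag{12}$$
For each nonzero $c\in\mathcal C$, choose one axis $i$ at random, with probability $c_i^2/\|c\|^2$, and put the level $\|c\|^2/c_i$ on a list $A_i$. The lists have at most $M$ entries in total.

Fix $x$, $i$ and $c$. The mean of $\rho(x,A_i\cup B)$ over these choices is at most $\|xe_i-c\|^2$. If $c_i\ne0$, this follows from (12): use the level produced by $c$ when it lands on $A_i$, and use $0$ otherwise. If $c_i=0$, it follows from $\|xe_i-c\|^2\ge x^2$. Therefore
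$$E_{\rm lists}\,\rho(x,A_i\cup B)\le\min\{\rho(xe_i,\mathcal C),\rho(x,B)\}.\tag{13}$$

Next we equalize the lists. Merge them, keeping multiplicities, and add zeros until there are $n\lceil M/n\rceil$ entries. Sort the entries as $a_1\le a_2\le\cdots$, and let $A_i'=\{a_k:k\equiv i\bmod n\}$.

Fix $x$ and put $h_k=\min\{(x-a_k)^2,\rho(x,B)\}$. If $A_i$ is nonempty, then $\rho(x,A_i\cup B)$ equals $h_k$ for one of its own entries. If $A_i$ is empty, then $\rho(x,A_i\cup B)$ is at least every $h_k$. So $\sum_i\rho(x,A_i\cup B)$ is at least the sum of the $n$ smallest $h_k$.

These smallest values are attained at the $n$ entries nearest to $x$. Those entries can be taken consecutive, so that one lies in each $A_i'$. Hence
$$\sum_i\rho(x,A_i\cup B)\ge\sum_i\rho(x,A_i'\cup B).\tag{14}$$
Each set $A_i'\cup B$ has at most $\lceil M/n\rceil+|B|-1\le M/n+|B|$ nonzero elements. Integrate (13) and (14) with respect to $P$. □

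The second half of the proof is a form of the convexity of scalar quantization error in the number of levels, which is usually derived from the Monge property [15].

## IV. Splitting a codebook between the bulk and the spikes

**Lemma 2.** The following hold for all $n\ge n_0(R)$.

(a) If $|\mathcal C|\le e^{nR}$, there are $\theta\in[1/n,1]$ and a codebook $\mathcal C_0$ with $1\le|\mathcal C_0|\le2\theta e^{nR}$ such that
$$E\rho(X^n,\mathcal C)\ge E[\rho(X^n,\mathcal C_0);G]+nq((1-\theta)N_n)-6 .$$

(b) If $0<\theta\le1$, $0\in\mathcal C_0$ and $|\mathcal C_0|\le\theta e^{nR}$, then
$$nD_n(R)\le E[\rho(X^n,\mathcal C_0);G]+nq((1-\theta)N_n)+1 .$$

*Proof.* Write $V_i=X^n-X_ie_i$. This vector is independent of $X_i$, and $E\|V_i\|^2\le n$.

(a) Let $\bar{\mathcal C}=\mathcal C\cup\{0\}$. It suffices to bound the distortion of $\bar{\mathcal C}$. Let $\mathcal C_0$ consist of its words of norm at most $2n^3$, and let $\mathcal C_1$ consist of the others. On $G$ we have $\|X^n\|\le n^3$, so $0$ is closer to $X^n$ than any word of $\mathcal C_1$. Thus
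$$E[\rho(X^n,\bar{\mathcal C});G]=E[\rho(X^n,\mathcal C_0);G].\tag{15}$$

Let $G_i$ be the event that $X_i$ is the only entry of modulus greater than $n^2$. These events are disjoint subsets of $G^c$. The distance to $\bar{\mathcal C}$ is 1-Lipschitz, and at $X_ie_i$ it is at most $|X_i|$. Hence
$$\rho(X^n,\bar{\mathcal C})\ge\rho(X_ie_i,\bar{\mathcal C})-2|X_i|\,\|V_i\|.$$
We have $E[|X|;|X|>n^2]\le n^{-2}$. The other entries are all at most $n^2$ in modulus with probability at least $1-n^{-3}$. By independence,
$$E[\rho(X^n,\bar{\mathcal C});G_i]\ge E[\rho(Xe_i,\bar{\mathcal C});|X|>n^2]-n^{-3}-2n^{-3/2}.\tag{16}$$

Let $B=n^{-1}\mathbb Z\cap[-2n^3,2n^3]$, so that $|B|=4n^4+1$. For every $x$,
$$\rho(xe_i,\mathcal C_0)\ge(|x|-2n^3)_+^2\ge\rho(x,B)-n^{-2}.$$
Also $\rho(x,B)\le n^{-2}$ when $|x|\le n^2$. So, for every $x$,
$$1\{|x|>n^2\}\,\rho(xe_i,\bar{\mathcal C})\ge\min\{\rho(xe_i,\mathcal C_1),\rho(x,B)\}-n^{-2}.$$
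Insert this in (16), sum over $i$, and apply Lemma 1. This gives
$$E[\rho(X^n,\bar{\mathcal C});G^c]\ge nq(|\mathcal C_1|/n+|B|)-4.\tag{17}$$

Take $n$ so large that $n(|B|+1)\le N_n$. Define $\theta_0$ by $(1-\theta_0)N_n=|\mathcal C_1|/n+|B|$, and put $\theta=\max(\theta_0,1/n)$. Then
$$|\mathcal C_0|\le e^{nR}-|\mathcal C_1|+1=\theta_0e^{nR}+n|B|+1\le2\theta e^{nR}.$$
If $\theta=\theta_0$, the claim follows from (15) and (17). If $\theta=1/n$, we also use (2), which gives
$$q(|\mathcal C_1|/n+|B|)\ge q(N_n+|B|)\ge q((1-\theta)N_n)-2/n .$$

(b) Let $|A|\le(1-\theta)N_n$, and let $\mathcal C=\mathcal C_0\cup\{ae_i:a\in A,\ 1\le i\le n\}$. Then $|\mathcal C|\le e^{nR}$, and
$$\rho(X^n,\mathcal C)1_{G^c}\le\sum_i1\{|X_i|>n^2\}\big(\rho(X_i,A\cup\{0\})+\|V_i\|^2\big).$$
The right side has mean at most $nE\rho(X,A\cup\{0\})+n^{-2}$. Take the infimum over $A$. □

## V. Lower bounding the distortion of the bulk

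In this section $D(R)>0$, the pair $(R,\beta)$ is tangent, and $\lambda=1/\beta$. Since $\beta\ge R$, we have $\lambda\le\lambda\ell(\beta)\le K_R$. With $j$ as in Proposition 2 and a nonempty codebook $\mathcal C$, put
$$J=\sum_ij(X_i),\qquad F_c=J-\beta\|X^n-c\|^2,\qquad \xi=\log|\mathcal C|-\max_{c\in\mathcal C}F_c .$$
Then
$$\beta\rho(X^n,\mathcal C)=J-\log|\mathcal C|+\xi,\qquad EJ=nR+n\beta D(R).\tag{18}$$

The first lemma is the tilted information converse of [10], with constants made uniform by (6).

**Lemma 3.** (a) Every codebook satisfies
$$E[\rho(X^n,\mathcal C);G]\ge nD(R)+\lambda\log\frac{e^{nR}}{|\mathcal C|}+\lambda E[\xi_+;G]-K_R .$$

(b) If $|\mathcal C|\le e^{nR}$ and $t\ge1$, then
$$\Pr\big(\rho(X^n,\mathcal C)<nD(R)-K_Rt\sqrt n\big)\le e^{-t}+t^{-2}.$$

*Proof.* By (4), $Ee^{F_c}\le1$ for every $c$, and so $Ee^{-\xi}\le1$. Hence $E\xi_-\le1$ and $\Pr(\xi<-t)\le e^{-t}$. By (6) and Cauchy–Schwarz, $E[J;G^c]\le K_0\ell(\beta)$. Integrating (18) over $G$ gives (a).

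By Chebyshev's inequality, $J\ge EJ-K_0\ell(\beta)t\sqrt n$ outside an event of probability $t^{-2}$. With (18), this gives (b). □

The term $\frac12\log n$ comes from a change of measure to the backward channel; compare [5], [13] for finite alphabets. We need it without any regularity assumption.

**Lemma 4.** There is a constant $K$ such that $E[\xi_+;G]\ge\frac12\log n-K$ for every $n$ and every codebook.

*Proof.* Put $f_y(x)=j(x)-\beta(x-y)^2$ and $\phi(y)=Ee^{f_y(X)}\le1$. Let $\nu_y$ be the image of the measure $e^{f_y}P$ under $f_y$, plus $1-\phi(y)$ times the uniform law on $[0,1]$. This is a probability measure.

*Step 1: no $\nu_y$ is a point mass.* Otherwise $\phi(y)=1$ and $f_y(X)=0$ almost surely. Then the function
$$x\mapsto e^{-f_y(x)}=\int e^{2\beta(x-y)(z-y)-\beta(z-y)^2}Q(dz)$$
equals $1$ for $P$-almost every $x$. Since $I(X;Y)=R>0$, neither $P$ nor $Q$ is a point mass. The function is therefore strictly convex, and $X$ takes exactly two values $x_0<x_1$. The function is not strictly monotone, so $Q$ gives mass to both sides of $y$.

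Since $\int\phi\,dQ=1$, we have $\phi=1$ $Q$-almost everywhere. Thus $\phi$ attains its maximum at $y$ and at a point on each side of $y$. By Rolle's theorem, $(\log\phi)'$ has at least five zeros, and $(\log\phi)''$ has at least four.

However, $\phi(z)=e^{-\beta z^2}(\alpha_0e^{2\beta x_0z}+\alpha_1e^{2\beta x_1z})$ with $\alpha_0,\alpha_1>0$. Hence
$$(\log\phi)''(z)=-2\beta+4\beta^2(x_1-x_0)^2\,\pi(z)(1-\pi(z)),$$
where $\pi$ is a strictly increasing logistic function. This has at most two zeros, a contradiction.

*Step 2: words with many bounded entries.* Choose $b>2$ with $\beta(b-2)^2/6\ge Ej(X)+2$. For $|y|\le b$ we have $e^{f_y}\le e^{\beta b^2}(e^{f_b}+e^{f_{-b}})$. By dominated convergence, $y\mapsto\nu_y$ is weakly continuous on $[-b,b]$.

There is therefore an $h>0$ such that $\nu_y(I)\le1-h$ for all $|y|\le b$ and all intervals $I$ of length $h$. Indeed, if this failed for every $h=1/k$, a subsequence of the offending $y_k$ would converge to a point $y$ at which $\nu_y$ is a point mass.

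Call $c$ *moderate* if at least $n/2$ of its entries lie in $[-b,b]$. For such a word, the Kolmogorov–Rogozin inequality (Appendix B) shows that $\nu=\nu_{c_1}*\cdots*\nu_{c_n}$ gives mass at most $K/\sqrt n$ to every interval of length $h$. The image of $e^{F_c}P^n$ under $F_c=\sum_if_{c_i}(X_i)$ is dominated by $\nu$. So, for every real $s$,
$$\Pr(F_c\ge s)\le\int_{[s,\infty)}e^{-u}\nu(du)\le\frac{Ke^{-s}}{\sqrt n}.\tag{19}$$

*Step 3: the other words.* Let $\Omega$ be the event that $J\le n(Ej(X)+1)$ and that at most $n/3$ entries of $X^n$ lie outside $[-2,2]$. Since $\Pr(|X|>2)\le1/4$, Chebyshev's inequality gives $\Pr(\Omega^c)\le K/n$.

On $\Omega$, a word that is not moderate differs from $X^n$ by at least $b-2$ in at least $n/6$ places. For such a word, $F_c\le-n$.

Now let $0\le t\le\frac12\log n$. The event $\xi\le t$ requires $F_c\ge\log|\mathcal C|-t>-n$ for some $c$. By (19) and a union bound,
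$$\Pr(\xi\le t)\le K/n+Ke^t/\sqrt n .$$
Integrating $\Pr(\xi>t,\,G)\ge1-n^{-3}-\Pr(\xi\le t)$ over this range of $t$ proves the lemma. □

## VI. Upper bounding the distortion of the bulk

Both constructions in this section include the zero word, so that $\rho(X^n,\mathcal C_0)\le n^5$ on $G$. The first runs a test channel until its information budget is spent, and reproduces the remaining entries by zero.

**Lemma 5.** For $n\ge n_0(R)$ and every normalized source, there is a codebook $\mathcal C_0\ni0$ with $|\mathcal C_0|\le e^{nR}/n$ and
$$E\big[(\rho(X^n,\mathcal C_0)-nD(R))_+;G\big]\le K_R\sqrt n .$$

*Proof. Step 1: the test channel.* Put $g(\beta)=R-2\ell(\beta)^2/\sqrt n$. Take $n>R/2$ so large that $g(n)\ge R/2$. Consider those $\beta'\in[R/2,n]$ that belong to a tangent pair $(r',\beta')$ with $r'\le g(\beta')$. The value $R/2$ is one of them, because $r'\le\beta'$. Let $\beta$ be their supremum.

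Limits of tangent pairs are tangent, so there is a tangent pair $(r,\beta)$ with $r\le g(\beta)$. If $\beta<n$, a limit from the right gives a tangent pair $(r'',\beta)$ with $r''\ge g(\beta)$. The minimizers of a convex function form an interval, so in this case we may take $r=g(\beta)$.

Write $\ell=\ell(\beta)$ and $g=g(\beta)$. The ratio $\ell(\beta)^2/\beta$ is bounded on $[R/2,\infty)$. So, whether $\beta<n$ or $\beta=n$, tangency gives
$$0\le D(r)-D(R)\le\frac{R-r}\beta\le\frac{K_R}{\sqrt n}.\tag{20}$$

*Step 2: stopping.* Let $(X_i,Y_i)$ be independent copies of the pair in Proposition 2, and put
$$S_k=\sum_{i\le k}\big(j(X_i)-\beta(X_i-Y_i)^2\big).$$
The summands have mean $r$ and variance at most $K_0\ell^2$. Let $L=ng+\ell^2\sqrt n=nR-\ell^2\sqrt n$. Let $\tau$ be the first $k\le n$ with $S_k>L$, and let $\tau=n$ if there is none.

For $k<n$, the event $\tau\le k$ implies $\max_{i\le k}(S_i-ir)>(n-k)g+\ell^2\sqrt n$. By Kolmogorov's maximal inequality,
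$$E(n-\tau)=\sum_{k=1}^{n-1}\Pr(\tau\le k)\le\sum_{i\ge1}\frac{K_0n\ell^2}{(ig+\ell^2\sqrt n)^2}\le\frac{K_0\sqrt n}g\le K_R\sqrt n .$$
The event $\{\tau<i\}$ is independent of $X_i$, so $E\sum_{i>\tau}X_i^2\le E(n-\tau)$. Put
$$Z=\sum_{i\le n}(X_i-Y_i)^2+\sum_{i>\tau}X_i^2 .$$
The first sum has mean $nD(r)$, and by (6) its standard deviation is at most $K_0\sqrt n\,\ell/\beta$. With (20), this gives
$$E(Z-nD(R))_+\le K_R\sqrt n.\tag{21}$$
Let $\gamma=nR-\sqrt n/2$. Since $S_\tau\le L+\max_ij(X_i)$ and $\ell\ge1$, (5) gives
$$\Pr(S_\tau>\gamma)\le4n(1+\sqrt n)e^{-\sqrt n/3}.\tag{22}$$

*Step 3: the code.* Draw $m=\lfloor e^{nR}/n^3\rfloor$ words independently from $Q^n$. Let $\mathcal C_0$ consist of all their truncations $(y_1,\dots,y_k,0,\dots,0)$, $0\le k\le n$. Its size is at most $mn+1\le e^{nR}/n$.

Replace $Y_{\tau+1},\dots,Y_n$ by fresh samples from $Q$. Given $X^n=x^n$, the resulting vector has density $e^{S_\tau}$ with respect to $Q^n$. Its truncation at $\tau$ is within squared distance $Z$ of $x^n$.

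Fix $z$ and put $\pi=\Pr(Z\le z,\ S_\tau\le\gamma\mid X^n=x^n)$. A word drawn from $Q^n$ then has a truncation within squared distance $z$ of $x^n$ with probability at least $e^{-\gamma}\pi$. By convexity in $\pi$,
$$\Pr\nolimits_{\mathcal C_0}(\rho(x^n,\mathcal C_0)>z)\le\exp(-me^{-\gamma}\pi)\le1-\pi+\exp(-me^{-\gamma}).$$
Integrate over $z\in[nD(R),n^5]$ and over $x^n\in G$. The average over codebooks of the quantity in the lemma is at most
$$E(Z-nD(R))_++n^5\big(\Pr(S_\tau>\gamma)+\exp(-me^{-\gamma})\big).$$
By (21) and (22), this is at most $K_R\sqrt n$. □

For a fixed source we need more precision. We estimate the probability of a distortion ball by exponential tilting, as in [7], [10]. Inequality (5) takes the place of their moment assumptions.

**Lemma 6.** Suppose $D(R)>0$. Then $\lambda=-D'(R)$ exists. For all large $n$ and all $\theta\in[1/n,1]$, there is a codebook $\mathcal C_0\ni0$ with $|\mathcal C_0|\le\theta e^{nR}$ and
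$$E[\rho(X^n,\mathcal C_0);G]\le nD(R)+\lambda\log\frac{\sqrt n}\theta+K,$$
where $K$ does not depend on $n$ or $\theta$.

*Proof. Step 1: moments.* Let $(R,\beta)$ be tangent, with $Q$, $j$ and $W$ as in Proposition 2. For fixed $x$, put $\zeta=\beta(x-y)^2$ and
$$\kappa_x(u)=\log\int e^{u\zeta}W(dy|x).$$
For $|u|\le1/2$, let $W^u(dy|x)$ be the probability measure proportional to $e^{-(1-u)\zeta}Q(dy)$. By Jensen's inequality, its normalizing integral is at least $\int e^{-3\zeta/2}dQ\ge e^{-3j(x)/2}$. Hence
$$W^u(\zeta>t\mid x)\le e^{3j(x)/2-t/2}.$$
It follows that, for $k=1,2,3$ and $|u|\le1/2$, both $|\kappa_x^{(k)}(u)|$ and the $k$th absolute central moment of $\zeta$ under $W^u(\cdot|x)$ are at most $K_0(1+j(x))^k$.

Put $v=E\kappa_X''(0)$. If $v=0$, then for almost every $x$ the function $\zeta$ is constant $Q$-almost everywhere, because $W(\cdot|x)$ is equivalent to $Q$. Then $W(\cdot|x)=Q$, contradicting $I(X;Y)=R>0$. So $v>0$.

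If $(R,\beta')$ were also tangent with $\beta'\ne\beta$, Proposition 2 would give two formulas for the same channel. Comparing them would make $(X-Y)^2$ a function of $X$, so that $v=0$. Thus $D$ is differentiable at $R$, and $\lambda=1/\beta$.

*Step 2: typical blocks.* For a block $x^n$, put
$$J=\sum_ij(x_i),\qquad\Lambda(u)=\sum_i\kappa_{x_i}(u),\qquad H=J-\Lambda'(0)-nR .$$
For the random block, $EH=0$ and $EH^2\le Kn$. Call $x^n$ *typical* if
$$|H|\le n^{0.6},\qquad\Lambda''(0)\ge nv/2,\qquad\sum_i(1+j(x_i))^3\le n\big(1+E(1+j(X))^3\big).$$
By (5), the summands in these three conditions have moments of all orders. The moment inequality of Appendix B, with exponent $60$, shows that $X^n$ is atypical with probability $O(n^{-6})$.

*Step 3: distortion balls.* Fix a typical $x^n$ and let $S=\beta\|x^n-Y^n\|^2$. By Step 1, there is a constant $u_0\in(0,1/2]$ such that $nv/4\le\Lambda''(u)\le Kn$ for $|u|\le u_0$. So, if $n$ is large and $|s-\Lambda'(0)|\le3n^{0.6}$, there is a $u$ with
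$$\Lambda'(u)=s,\qquad|u|\le\frac{4|s-\Lambda'(0)|}{nv}\le u_0 .$$

Under $\prod_iW^u(\cdot|x_i)$, the sum $S$ has mean $s$ and variance of order $n$. The third absolute central moments of its terms total $O(n)$. By the Berry–Esseen inequality, there is a constant $h$ such that $\{s-h\le S\le s\}$ has probability at least $n^{-1/2}$ for all large $n$.

The density of $Q^n$ with respect to this product law is $e^{(1-u)S-J+\Lambda(u)}$, and $\Lambda(u)\ge u\Lambda'(0)$ by convexity. Therefore
$$Q^n(S\le s)\ge n^{-1/2}\exp\Big(s-J-2h-\frac{4(s-\Lambda'(0))^2}{nv}\Big).\tag{23}$$

*Step 4: the code.* Let $\mathcal C_0$ consist of $0$ and $m=\lfloor\theta e^{nR}\rfloor-1$ independent words from $Q^n$. Put $s_0=J-\log m+\frac12\log n$. For $0\le t\le\sqrt n$ and large $n$,
$$|s_0+t-\Lambda'(0)|\le|H|+2\sqrt n .$$
For a typical block and this range of $t$, (23) gives
$$\Pr\nolimits_{\mathcal C_0}\big(\beta\rho(x^n,\mathcal C_0)>s_0+t\big)\le\exp(-e^{t-a}),\qquad a=K(1+H^2/n).$$
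The integral of the right side over $t\ge0$ is at most $a+1$. Its value at $t=\sqrt n$ is $O(n^{-6})$, because $a=O(n^{0.2})$.

For every block, $s_0\ge-nR$. So on $G$ we have $\beta\rho-s_0\le\beta n^5+nR$. The range $t>\sqrt n$ and the atypical blocks therefore contribute $O(1/n)$ to $E[(\beta\rho-s_0)_+;G]$. Since $EH^2\le Kn$, this expectation is at most $K$ on average over codebooks. Finally,
$$E[s_0;G]\le Es_0+nR\Pr(G^c)\le n\beta D(R)+\log\frac{\sqrt n}\theta+K .$$
Add the two bounds, divide by $\beta$, and choose a codebook no worse than the average. □

## VII. Discussions and examples

### A. When the two senses agree, and when the classical law holds

**Corollary 1.** Fix $R>0$ and $0<\varepsilon<1$. On a family of normalized sources, $D_n(R)-D_n(R,\varepsilon)\to0$ uniformly if and only if $q(N)\to0$ uniformly.

*Proof.* Use (9) and the monotonicity of $q$. □

The sources $\Xi(p,1/p)$, $0<p\le1$, all have the same function $q$ as $N(0,1)$. By (3), this function is $O((\log N)^{-2})$. So the two senses agree to within $O(n^{-1/2})$ uniformly in $p$, although the squares of these variables are not uniformly integrable. The difficulty noted in Section I disappears once part of the codebook is placed on the axes.

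**Corollary 2.** Fix a normalized source and $R>0$ with $D(R)>0$, and let $\lambda=-D'(R)$. Then:

(a) The redundancy is $O(\log n/n)$ if and only if $q(N)=O(\log\log N/\log N)$.

(b) The law (1) holds if and only if $q(N)=o(\log\log N/\log N)$.

(c) The redundancy is $\lambda\frac{\log n}{2n}+O(1/n)$ if and only if $q(N)=O(1/\log N)$.

*Proof.* By (10) and (11), the redundancy minus $\lambda\frac{\log n}{2n}$ lies between $q(N_n)-O(1/n)$ and $q(N_n/2)+O(1/n)$. Since $\log(N_n/2)\sim nR$, each condition is sufficient. For necessity, every large $N$ lies in some interval $[N_n,N_{n+1})$, and then $q(N)\le q(N_n)$ and $\log N\sim nR$. □

A source with an absolutely continuous component has $D(R)>0$ for every $R$, since the infimum defining $D(R)$ is attained and $I(X;X)=\infty$. In particular, the expansion in (c) holds for $\Xi(p,1)$, $0<p\le1$, at every positive rate.

### B. Sparse sources with prescribed redundancy

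Widely spaced atoms are a known way to slow down scalar quantization [16]. We use them to prescribe $q$.

Let $0\le p<1$, let $k_0\ge1$ be an integer, and let $(w_k)_{k>k_0}$ be nonnegative and nonincreasing with $\sum w_k\le1-p$. The corresponding *ladder source* has law
$$(1-\omega)\,\Xi(p,1)+\sum_{k>k_0}\frac{w_k}{(k!)^2}\,\delta_{k!},\qquad\omega=\sum_{k>k_0}\frac{w_k}{(k!)^2}.$$
The atom at $k!$ contributes $w_k$ to the second moment, and the source is normalized.

**Lemma 7.** If $N\ge k_0^2$ and $N$ exceeds an absolute constant, a ladder source satisfies
$$\Big|q(N)-\sum_{k>N}w_k\Big|\le\frac{K_0}{(\log N)^2}.$$

*Proof.* Let $m=\lceil\sqrt N\rceil$. Since $w_k\le1/(k-k_0)$, the weights with $N-m<k\le N+m$ total $O(N^{-1/2})$.

For the upper bound, use the levels $k!$ with $k_0<k\le N-m$, together with $m$ levels for the Gaussian part. By (3), the error is at most $\sum_{k>N-m}w_k+O((\log N)^{-2})$.

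For the lower bound, take any $N$ levels. The intervals $(2(k-1)!,\,2\cdot k!]$, $k>m$, are disjoint, so at most $N$ of them contain a level. If the $k$th interval contains none, the atom at $k!$ contributes at least $w_k(1-2/k)^2\ge w_k(1-4/m)$ to the error. The weights are nonincreasing, so the total error is at least $\sum_{k>N+m}w_k-4/m$. □

**Corollary 3 (arbitrarily slow convergence).** Let $0<p<1$, $R>0$ and $\eta>0$. Let $(a_n)$ be any convex sequence tending to $0$. There is a normalized source, within total variation distance $\eta$ of $\Xi(p,1)$ and with second moment at most $p+\eta$, such that
$$D_n(R)=D(R)+|D'(R)|\frac{\log n}{2n}+a_n+O(1/n),$$
while $D_n(R,\varepsilon)=D(R)+O(n^{-1/2})$ for each $\varepsilon\in(0,1)$.

*Proof.* Put $M_n=\lfloor N_n\rfloor$. Choose $n_0$ so large that $a_{n_0}\le\min(\eta,1-p)$ and that $M_{n+1}-M_n$ is positive and increasing for $n\ge n_0$. Let $k_0=M_{n_0}\ge1$, and put
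$$w_k=\frac{a_n-a_{n+1}}{M_{n+1}-M_n}\qquad(M_n<k\le M_{n+1},\ n\ge n_0).$$
By convexity, the differences $a_n-a_{n+1}$ are nonnegative, nonincreasing and $O(1/n)$. So the weights are nonincreasing, and their sum is $a_{n_0}$. Lemma 7 gives $q(N_n)=a_n+O(n^{-2})$.

Fix an integer $s$ with $e^{sR}>2$. For large $n$ we have $N_{n-s}\le N_n/2$. Hence $q(N_n/2)\le a_{n-s}+O(n^{-2})=a_n+O(1/n)$. Now apply (10), (11) and (8). □

### C. The sharp moment condition

The code has about $e^{nR}/n$ levels on each axis, and it can space them geometrically. Only entries that are doubly exponential in $nR$ escape it. The relevant scale is therefore
$$\mathrm{LL}(x)=\log\log\max(|x|,e).$$
Put $\psi_0(u)=u/\log(e+u)$, an increasing function on $[0,\infty)$.

**Corollary 4.** (a) If a normalized source has $E[X^2\psi_0(\mathrm{LL}(X))]<\infty$, then (1) holds at every $R>0$ with $D(R)>0$.

(b) Let $\psi\ge0$ be nondecreasing with $\psi=o(\psi_0)$ at infinity. There is a normalized source with $E[X^2\psi(\mathrm{LL}(X))]<\infty$ such that, for every $R>0$, we have $D(R)>0$ and
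$$\limsup_{n\to\infty}\frac n{\log n}\big(D_n(R)-D(R)\big)=\infty .$$

*Proof.* (a) The hypothesis gives $E[X^2;\mathrm{LL}(X)>u]=o(1/\psi_0(u))$. By (3), $q(N)=o(\log\log N/\log N)$. Apply Corollary 2(b).

(b) Choose $u_l\uparrow\infty$ with $\psi_0(u_l)\ge4^l\max(1,\psi(u_l))$. Put $M_l=\lfloor e^{u_l/2}\rfloor$ and
$$w_k=\sum_{l\ge1}\frac{2^l}{\psi_0(u_l)M_l}\,1\{k\le M_l\}.$$
These weights are nonincreasing, and their sum is at most $1$. For $k\le M_l$ we have $\log k!\le k^2\le e^{u_l}$. Hence $\sum_kw_k\psi(\mathrm{LL}(k!))\le1$ as well.

Take $p=1/2$ and $k_0$ large. The ladder source then has the required moment. For large $l$, Lemma 7 gives
$$q(M_l/2)\ge\frac{2^{l-1}}{\psi_0(u_l)}-O(u_l^{-2}).$$
Since $\log M_l\sim u_l/2$, the ratio $q(N)\log N/\log\log N$ is unbounded. Apply Corollary 2(a). □

**Corollary 5 (worst cases).** Fix $R>0$ and $0<\varepsilon<1$.

(a) For every large $n$, there is a normalized source with $D_n(R,\varepsilon)=0$ and $D_n(R)\ge D(R)+1-K_R/n$.

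(b) Fix $0<\alpha<1/2$ and $\mu>0$. Over normalized sources with $E[X^2\mathrm{LL}(X)^\alpha]\le\mu$,
$$\sup\big(D_n(R)-D(R)\big)=\frac\mu{(nR)^\alpha}+O(n^{-1/2}).$$

*Proof.* Take the ladder source with $p=0$, $k_0=n$, and equal weights of total $w\le1$ on $n<k\le e^{nR}$. Lemma 7 and (7) give $D_n(R)-D(R)\ge w-K_R/n$.

For (a), take $w=1$ and note that $\Pr(X^n\ne0)\le n/(n!)^2$.

For the lower bound in (b), all atoms satisfy $\mathrm{LL}(k!)\le nR+\log(nR)$. So we may take $w=\mu(nR+\log(nR))^{-\alpha}$. For the upper bound, (3) and Markov's inequality give $q(N_n)\le\mu(nR-O(\log n))^{-\alpha}+O(n^{-2})$. Apply (7). □

## VIII. Conclusions and future work

With a finite variance, the optimal distortion in the strong sense converges at the uniform speed $n^{-1/2}$. The expected distortion carries the additional term $q(e^{nR}/n)$, which no block code can avoid and which axis words attain. Thus the equivalence in [1] has no speed under its own hypothesis, and Theorem 1 and Corollary 2 say exactly what must be added to obtain one.

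Our constants depend on $R$. We have not treated rates that tend to zero with the sparsity, which are natural for Bernoulli-Gaussian sources. Identity (12) is special to squared error, and we do not know which term replaces $q(e^{nR}/n)$ for other distortion measures.

## Appendix

### A. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Monotonicity is clear. Let $k=\lfloor N\rfloor$ and $k'=\lfloor N'\rfloor$; we may assume $k'\ge1$. From a quantizer with $k'$ levels, keep a random set of $k$ levels, and use $0$ whenever the nearest level has been removed. The mean error grows by at most
$$(1-k/k')EX^2\le\frac{N'-N+1}{N'}.$$
This proves (2).

For (3), let $\delta=1/\log N$ and use the levels $\pm\delta(1+\delta)^k$, $0\le k<\lfloor N/2\rfloor$. For large $N$, the top level exceeds $\exp(N/(3\log N))$. Below the top level, rounding toward zero gives squared error at most $\delta^2(1+x^2)$. Above it, use $0$. □

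**Proof of Proposition 2.** Joint laws of $(X,Y)$ with bounded distortion form a tight family. Mutual information and distortion are lower semicontinuous under weak convergence. So the infimum defining $D(r)$ is attained for every $r\ge0$. The same argument shows that $D$ is lower semicontinuous, which gives its continuity at $0$.

At a tangent pair, an optimal $(X,Y)$ has $I(X;Y)=r$, since a smaller mutual information would contradict tangency. It minimizes $I(X;Y)+\beta E(X-Y)^2$, with value $\Phi=r+\beta D(r)$.

For any probability measure $Q'$, define $j'$ and $W'$ from $Q'$ as $j$ and $W$ are defined from $Q$. Every pair $(X,Y')$ satisfies
$$\mathrm{KL}(P_{XY'}\|P\times Q')+\beta E(X-Y')^2=Ej'(X)+\mathrm{KL}(P_{XY'}\|PW').$$
The first divergence is at least $I(X;Y')$. Taking $P_{XY'}=PW'$ therefore gives $Ej'(X)\ge\Phi$ for every $Q'$. Taking $Y'=Y$ and $Q'=Q$ gives $\Phi=Ej(X)+\mathrm{KL}(P_{XY}\|PW)$. Hence $Ej(X)=\Phi$ and $P_{XY}=PW$.

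Now take $Q'=(1-t)Q+t\delta_y$, and put $U=e^{j(X)-\beta(X-y)^2}$. The inequality $Ej'(X)\ge Ej(X)$ reads $E\log(1-t+tU)\le0$. For $0<t\le1/2$, the integrand divided by $t$ is at least $-2$. Letting $t\downarrow0$, Fatou's lemma gives $EU\le1$. This proves (4).

If $I$ is an interval of length $2/\sqrt\beta$, then (4) at its midpoint gives $E[e^{j(X)};X\in I]\le e$. The interval $[-u,u]$ is covered by at most $u\sqrt\beta+1$ such intervals. Hence
$$\Pr(j(X)>t)\le u^{-2}+e^{1-t}(u\sqrt\beta+1).$$
Taking $u=e^{t/3}$ gives (5), and integration gives $\|j(X)\|_2\le K_0\ell(\beta)$.

Finally, the formula for $W$ gives $Ee^{\beta(X-Y)^2-j(X)}=1$. So $\beta(X-Y)^2$ exceeds $j(X)+t$ with probability at most $e^{-t}$, and (6) follows. □

### B. Three inequalities for independent sums

The following results can be found in [17]. Let $Z_1,\dots,Z_n$ be independent real random variables with sum $S$.

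*Kolmogorov–Rogozin.* Put $\mathcal Q(Z,h)=\sup_s\Pr(s\le Z\le s+h)$. For every $h>0$,
$$\mathcal Q(S,h)\le K_0\Big(\sum_i\big(1-\mathcal Q(Z_i,h)\big)\Big)^{-1/2}.$$

*Berry–Esseen.* Suppose the third moments are finite and $\sigma^2=\operatorname{Var}S>0$. Then the distribution function of $(S-ES)/\sigma$ differs from the standard normal one by at most $K_0\sigma^{-3}\sum_iE|Z_i-EZ_i|^3$.

*Moments.* If the $Z_i$ are identically distributed and have a finite moment of order $k\ge2$, then $E|S-ES|^k=O(n^{k/2})$.
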